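# The Price of Completing Tours in Dynamic Vehicle Routing with Multiple Classes of Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much priority a vehicle can give to a class of demands if it finishes every tour that it starts. Demands of $m\ge2$ classes arrive in Poisson streams at uniform locations and need on-site service of finite variance. The vehicles work in separate regions of equal area. Each repeatedly chooses some classes, without using the locations of waiting demands, and serves all their outstanding demands before choosing again. The Separate Queues (SQ) policy of Pavone, Smith, Bullo and Frazzoli is of this kind. We show that in heavy load the relative delays achievable by such policies form an explicit polytope, and that SQ realizes each interior point for exactly one choice of its probabilities. In this limit no class has less than $2^{1-m}$ times the load-weighted mean delay, and the constant is sharp. We also find the least heavy-load delay of each class under these policies, up to factors depending only on $m$. None of them is within a factor of the unrestricted optimum that depends only on $m$, so the factor $2m^2$ stated for SQ is incorrect. However, if SQ is run on ever smaller cells, its heavy-load delay tends to $\pi/4$ times the bound originally stated for it.

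## 1 Introduction

Suppose that $n$ vehicles serve a planar environment $\mathcal E$, in which demands of $m$ classes appear at random times and places. Each demand needs a visit followed by some on-site service. Writing $D_\alpha$ for the mean delay of class $\alpha$, one wishes to make
$$c_1D_1+\dots+c_mD_m$$
small. A convenient way to operate a vehicle is to give it a tour through all outstanding demands of some classes, and to make no further decision until that tour is over. We call this a *complete-tour policy*. Urgent classes can be toured more often, but an urgent demand that appears during a long tour must wait for its end. How much priority can be delivered in this way?

For queues without travel, Coffman and Mitrani [4] described the achievable delays by conservation laws, and Mitrani and Hine [5] studied parameterized policies that sweep out the achievable set. Work decomposition gives related identities and bounds for servers with switching times [7, 8]. A server that selects queues at random is a random polling system [9, 10]. The heavy-traffic behavior of polling systems is governed by averaging [11]; see [12] for two queues with Markovian routing. We borrow work decomposition, moment equations and averaging from this literature.

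The spatial problem with one class was analyzed by Bertsimas and van Ryzin [13, 14]. Smith, Pavone, Bullo and Frazzoli introduced two classes in [3]. For $m$ classes, the same authors proposed the SQ policy and stated that it is within a factor $2m^2$ of optimal in heavy load [1, Theorem 4.3], [2]. Their argument bounds the queue lengths at the instants when tours are chosen. As we shall see, this does not bound the delays of the individual classes.

Our results assume finite-variance service times, one vehicle in each of $n$ equal-area regions, and a choice of classes that does not use the locations of waiting demands. The main result, Theorem 4.3, determines the heavy-load delay ratios achievable by complete-tour policies, including adaptive policies and those that merge classes. It gives the sharp limit $2^{m-1}$ on the benefit of priority. Theorem 4.4 finds the least delays themselves up to factors depending on $m$. Theorem 5.2 disproves the guarantee of [1], and shows that no complete-tour policy can replace SQ in it. Theorem 5.1 recovers the delay bound of [1], with a better constant, by confining tours to small cells.

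Section 2 sets up the model, and Section 3 proves the lower bounds. Section 4 computes the heavy-load delay of SQ and matches it with those bounds. Section 5 compares complete tours with subdivided ones.

## 2 Background and Problem Statement

### 2.1 The Euclidean Traveling Salesperson Problem

The shortest tour (TSP tour) through $k$ points of a bounded planar set has length $O(\sqrt k)$. For independent uniform points in a region $\mathcal R$, its length divided by $\sqrt k$ converges almost surely, and hence in mean, to $\beta_{\rm TSP}\sqrt{|\mathcal R|}$; see [16].

Let a vehicle of speed $v$ start in a fixed bounded set, independently of these points. Let $L_k$ be its travel time, either on the shortest route that visits them or on the TSP tour entered at the nearest point. Both routes differ in length from the tour by $O(1)$, and both are at least as long as the distance to the nearest point. Thus there are $a,C>0$ such that, for $k\ge1$ and uniformly in the starting point,
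$$L_k\le C\sqrt k,\qquad \mathbb EL_k\ge a\sqrt k,\qquad \frac{\mathbb EL_k}{\sqrt k}\to b:=\frac{\beta_{\rm TSP}\sqrt{|\mathcal R|}}{v}.\tag{1}$$

### 2.2 Problem Statement

Demands of class $\alpha\in\{1,\dots,m\}$ arrive in independent Poisson streams of rates $\lambda_\alpha>0$, at independent uniform locations in a compact set $\mathcal E$. Their on-site service times $s_\alpha$ are independent, with means $\bar s_\alpha>0$ and finite variances. A service time is not known in advance, and service is not interrupted. Vehicles can travel in straight lines at speed $v$.

We consider causal policies in steady state: decisions are jointly stationary with the arrivals, and the mean delays $D_\alpha$ are finite. The mean wait is $W_\alpha=D_\alpha-\bar s_\alpha$. Given positive $c_\alpha$ with sum one, the cost of a policy $P$ is $D(P)=\sum_\alpha c_\alpha D_\alpha$, and $D^*$ is its infimum over all policies. Put
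$$\varrho_\alpha=\frac{\lambda_\alpha\bar s_\alpha}{n},\qquad \varrho=\sum_\alpha\varrho_\alpha<1,\qquad w_\alpha=\frac{\varrho_\alpha}{\varrho},\qquad B=\frac{\beta_{\rm TSP}^2|\mathcal E|}{n^2v^2(1-\varrho)^2}.$$
Also put $\Lambda=\sum_\alpha\lambda_\alpha$ and $\bar\lambda=\sum_\alpha w_\alpha\lambda_\alpha$. For a set $S$ of classes, $\varrho_S$ and $w_S$ denote sums over $S$.

*Heavy load* means that the arrival rates are scaled by a common factor so that $\varrho\to1^-$, with all other data fixed. The policy may depend on $\varrho$. We write $f\lesssim g$ when $\limsup f/g\le1$ in this limit, and $f\sim g$ when $f/g\to1$.

In a **complete-tour policy**, $\mathcal E$ is divided into $n$ regions of equal area, with one vehicle in each. At an *epoch*, a vehicle selects a set of classes. All outstanding demands of those classes in its region form the *batch*. The vehicle fixes a route through the batch and serves it, and nothing else, before its next epoch. It may idle or move between tours. Decisions may be randomized and may depend on the past, but a demand's location within its region is used only once that demand is in a batch.

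> **Problem Statement:** Define the *delay profile* of a policy by $u_\alpha=D_\alpha/\sum_\beta w_\beta D_\beta$. Determine the profiles that complete-tour policies achieve in heavy load, and compare the best cost of these policies with $D^*$.

Each region is a single-vehicle system with rates $\lambda_\alpha/n$ and area $|\mathcal E|/n$. This substitution preserves $\varrho_\alpha$ and $B\lambda_\alpha$, and our delay bounds can be averaged over the regions. We therefore take $n=1$ in the proofs.

## 3 Lower Bounds for Complete Tours

The first two theorems of this section hold at every load. The third uses the geometry and holds in heavy load.

For a quantity $f$ attached to each tour, let $\langle f\rangle$ be its expected sum over the tours that begin in a unit time interval. By stationarity, the rate of a nonnegative quantity is the same whether it is recorded at arrivals, at epochs, or continuously [17]. For example, if $K_\alpha$ is the number of $\alpha$-demands in a batch, then $\langle K_\alpha\rangle=\lambda_\alpha$.

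Write $W_\alpha=G_\alpha+H_\alpha$. Here $G_\alpha$ is the mean time from a demand's arrival to the epoch of its batch, and $H_\alpha$ is the mean time from that epoch to the start of its service.

**Lemma 3.1 (Wait within a tour).** *Every complete-tour policy with $n=1$ satisfies*
$$\langle K_\alpha(K_\alpha-1)\rangle=2\lambda_\alpha^2G_\alpha,\qquad H_\alpha\ge\frac{\varrho_\alpha}{1+\varrho_\alpha}W_\alpha .$$

*Proof.* Tag an $\alpha$-demand. The later $\alpha$-demands in its batch are exactly those that arrive up to its epoch. That epoch is a stopping time, so their mean number is $\lambda_\alpha G_\alpha$. Counting each pair at its earlier arrival proves the identity.

In each pair, one demand waits within the tour for the service of the other, which has mean $\bar s_\alpha$. Hence $\lambda_\alpha H_\alpha\ge\bar s_\alpha\lambda_\alpha^2G_\alpha$, that is, $H_\alpha\ge\varrho_\alpha(W_\alpha-H_\alpha)$. ∎

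**Theorem 3.2 (Conservation inequalities).** *For every complete-tour policy, every $\varrho<1$ and every nonempty set $S$ of classes,*
$$(1-\varrho_S)\sum_{\alpha\in S}\varrho_\alpha W_\alpha\ \ge\ \varrho_S\sum_{\beta\notin S}\frac{\varrho_\beta^2}{1+\varrho_\beta}W_\beta .\tag{2}$$

*Proof.* Let $V$ be the stationary unfinished on-site work of the classes in $S$, and let $I$ indicate that one of them is in service. Put $R=\frac12\sum_{\alpha\in S}\lambda_\alpha\mathbb Es_\alpha^2$. A demand with wait $W$ and service time $s$ contributes $sW+s^2/2$ to the time integral of $V$, and $s$ is independent of $W$. Therefore
$$\mathbb EV=\sum_{\alpha\in S}\varrho_\alpha W_\alpha+R.$$
Balancing the drift and the jumps of the bounded stationary process $e^{-tV}$ gives
$$\mathbb E[Ie^{-tV}]=\mathbb Ee^{-tV}\sum_{\alpha\in S}\lambda_\alpha\frac{1-\mathbb Ee^{-ts_\alpha}}{t}.$$
The first-order terms as $t\to0^+$ yield $\mathbb E[IV]=\varrho_S\mathbb EV+R$. We obtain the work decomposition identity
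$$\mathbb E[(1-I)V]=(1-\varrho_S)\sum_{\alpha\in S}\varrho_\alpha W_\alpha-\varrho_SR.\tag{3}$$

Now tag a demand of class $\beta\notin S$. Throughout its service, $V$ includes all work of $S$ that arrived between its epoch and the start of that service. This work has mean $\varrho_SH_\beta$ and is independent of the tagged service time. Thus
$$\mathbb E[(1-I)V]\ge\varrho_S\sum_{\beta\notin S}\varrho_\beta H_\beta.$$
Lemma 3.1 and (3) complete the proof. ∎

**Theorem 3.3 (Limit on priority).** *For every complete-tour policy, every $\varrho<1$ and every class $\alpha$,*
$$\sum_\beta\varrho_\beta W_\beta\le\Big(2+\frac{1-\varrho}{\min_\beta\varrho_\beta}\Big)^{m-1}W_\alpha .$$

*Proof.* Define
$$g_\beta=\frac{\varrho_\beta W_\beta}{1+\varrho_\beta},\qquad U_S=\sum_{\beta\in S}\varrho_\beta W_\beta+\sum_{\beta\notin S}\varrho_\beta g_\beta .$$
Then $U_{S\cup\{\beta\}}=U_S+g_\beta$ for $\beta\notin S$, and (2) is equivalent to
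$$\sum_{\beta\notin S}\varrho_\beta g_\beta\le(1-\varrho_S)U_S.\tag{4}$$
For $S=\{\alpha\}$, this says that $U_{\{\alpha\}}\le W_\alpha$. For any nonempty proper $S$, it provides a class $\beta\notin S$ with
$$g_\beta\le\frac{1-\varrho_S}{\varrho-\varrho_S}\,U_S\le\Big(1+\frac{1-\varrho}{\min_j\varrho_j}\Big)U_S.$$
Start from $\{\alpha\}$ and add such a class $m-1$ times. At the end, $U_S=\sum_\beta\varrho_\beta W_\beta$. ∎

Taking all classes in (3) shows that $\sum_\beta\varrho_\beta W_\beta\to\infty$ in heavy load. The difference between waits and delays therefore does not affect limiting profiles. By (2), every limiting profile lies in the polytope $\mathcal P(w)$ of vectors $u\ge0$ with $\sum_\alpha w_\alpha u_\alpha=1$ and
$$(1-w_S)\sum_{\alpha\in S}w_\alpha u_\alpha\ \ge\ w_S\sum_{\beta\notin S}\frac{w_\beta^2}{1+w_\beta}u_\beta\qquad\text{for all nonempty proper }S.\tag{5}$$

**Theorem 3.4 (Heavy-load lower bounds).** *Under complete-tour policies, every class $\alpha$ satisfies*
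$$D_\alpha\gtrsim\frac B2\max\Big\{\lambda_\alpha,\ \ 2^{1-m}\bar\lambda,\ \ \Big(\sum_\beta\lambda_\beta^{1/3}w_\beta^{2/3}\Big)^3\Big\}.$$
*In particular, if all mean service times are equal, then $D_\alpha\gtrsim B\Lambda/2$ for every $\alpha$.*

*Proof.* Let $K=\sum_\beta K_\beta$. Given the batch sizes and the vehicle's position, the locations in the batch are independent and uniform. Travel occupies at most a fraction $1-\varrho$ of the time. By (1), for each $\delta\in(0,1)$ there is thus a $k$, independent of the policy and the load, such that
$$\langle\sqrt K\,\mathbf 1_{K>k}\rangle\le\frac{1-\varrho}{(1-\delta)b},\qquad \langle K\mathbf 1_{K\le k}\rangle\le\frac{\sqrt k\,(1-\varrho)}{a}.$$

Fix a nonzero vector $h\ge0$ and put $M=\sum_\beta h_\beta K_\beta$. Hölder's inequality, first within each batch and then across batches, gives
$$\sum_\beta\lambda_\beta h_\beta^{2/3}-O(1-\varrho)\le\langle M^{2/3}K^{1/3}\mathbf 1_{K>k}\rangle\le\langle M^2\rangle^{1/3}\langle\sqrt K\,\mathbf 1_{K>k}\rangle^{2/3}.$$
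Since $\delta$ is arbitrary,
$$\langle M^2\rangle\gtrsim B\Big(\sum_\beta\lambda_\beta h_\beta^{2/3}\Big)^3.\tag{6}$$

Let $h$ be the $\alpha$th unit vector. Then (6) and Lemma 3.1 give $G_\alpha\gtrsim B\lambda_\alpha/2$, which is the first bound. Inserting it for every class in Theorem 3.3 gives the second.

For the third, let $T_0$ be the total on-site time of a batch. It is independent of the arrivals after the epoch. A demand that arrives $t<T_0$ after the epoch waits at least $T_0-t$, so $W_\alpha\ge\langle T_0^2\rangle/2$. By Jensen's inequality, $\langle T_0^2\rangle\ge\langle M^2\rangle$ for $h_\beta=\bar s_\beta$, and (6) applies. If the means are equal, then $w_\beta=\lambda_\beta/\Lambda$ and the third expression equals $\Lambda$. ∎

## 4 Separate Queues Policy

Fix a probability vector $p$ with positive entries. At each epoch, the SQ policy [1] draws one class according to $p$ and serves its batch along a TSP tour, entered at the nearest demand. When the region is empty, the vehicle moves toward the region's median until the next arrival. We count this idle period as an iteration. Drawing an empty class in a nonempty region counts as an iteration of length zero.

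### 4.1 Steady State of the SQ Policy in Heavy Load

The limit is described by a Markov chain on the simplex $\{A\ge0:\sum_\alpha w_\alpha A_\alpha=1\}$. Draw $J$ according to $p$, independently of $A$, and set
$$\tau=w_JA_J,\qquad A'_\alpha=A_\alpha\mathbf 1_{J\ne\alpha}+\tau.\tag{7}$$
One can think of $A_\alpha$ as the scaled time since class $\alpha$ was last selected, and of $\tau\le1$ as the scaled duration of a tour.

In the coordinates $Y_\alpha=w_\alpha A_\alpha$, the step is $Y'=F_JY$, where $F_jx=x+x_j(w-e_j)$ and $e_j$ is the $j$th unit vector. Each $F_j$ is column-stochastic, so it does not increase $\ell^1$ distances. Every column of $F_m\cdots F_1$ dominates $w_mw$, so this product contracts the simplex by a factor $1-w_m$. The word $1,\dots,m$ is almost surely drawn infinitely often. By this contraction and compactness, the chain has a unique stationary law and converges to it from every point.

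From now on $A$ has this law. With $\theta=\mathbb E\tau$, taking means in (7) gives
$$\mathbb EA_\alpha=\frac{\theta}{p_\alpha},\qquad\frac1\theta=\sum_\alpha\frac{w_\alpha}{p_\alpha}.\tag{8}$$
We define $\Gamma$, and bound it by Jensen's inequality, as follows:
$$\Gamma:=\frac1\theta\sum_\alpha p_\alpha\sqrt{\lambda_\alpha}\,\mathbb E\sqrt{A_\alpha},\qquad \Gamma^2\le\frac1\theta\Big(\sum_\alpha\sqrt{\lambda_\alpha p_\alpha}\Big)^2.\tag{9}$$

**Theorem 4.1 (Queue lengths).** *Fix $p$. For $\varrho$ close to one, the SQ policy has a regenerative steady state. Let $N_\alpha$ be the stationary number of outstanding $\alpha$-demands in a region at an epoch. As $\varrho\to1^-$, the vector $\big(nN_\alpha/(\lambda_\alpha B\Gamma^2)\big)_\alpha$ converges in distribution to $A$, and its second moments converge as well.*

The proof is in the Appendix.

### 4.2 Delay of the SQ Policy in Heavy Load

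**Theorem 4.2 (Exact delay).** *For fixed $p$, the SQ policy satisfies*
$$D_\alpha\sim B\Gamma^2u_\alpha(p),\qquad u_\alpha(p)=\tfrac12(1+w_\alpha)y_\alpha,$$
*where $y$ is the unique positive solution of*
$$y_\alpha=\sum_\beta w_\beta^2y_\beta+\sum_{\beta\ne\alpha}\frac{w_\beta p_\beta}{p_\alpha+p_\beta}(y_\alpha+y_\beta)\tag{10}$$
*with $\sum_\alpha w_\alpha(1+w_\alpha)y_\alpha=2$. Moreover,*
$$D_\alpha\lesssim\frac B{p_\alpha}\Big(\sum_\beta\sqrt{\lambda_\beta p_\beta}\Big)^2\sum_\beta\frac{w_\beta}{p_\beta}.\tag{11}$$

*Proof.* Put $X_\alpha=\bar s_\alpha N_\alpha$ and $Z=\sum_\alpha X_\alpha$. Condition on a state with $Z>0$ and on the selection of class $j$. By (1), the length $T$ of the iteration has mean $X_j+O(\sqrt Z)$ and second moment $X_j^2+O(Z^{3/2})$.

Let $N_\alpha(t)$ count the $\alpha$-demands present during the iteration. Consider the conditional mean of $\bar s_\alpha\int_0^TN_\alpha(t)\,dt$. Up to an error $O(Z^{3/2}+(1-\varrho)Z^2)$, new arrivals contribute $w_\alpha X_j^2/2$. Demands already present contribute $X_\alpha X_j$ if $\alpha\ne j$, and $X_j^2/2$ if $\alpha=j$. Idle iterations contribute nothing and have bounded mean length.

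By Little's law and the renewal-reward theorem, $\varrho_\alpha D_\alpha$ is the stationary mean of this quantity divided by $\mathbb ET$. Theorem 4.1 therefore gives
$$\frac{D_\alpha}{B\Gamma^2}\to u_\alpha:=\frac{\mathbb E[\tau(A_\alpha+A_\alpha')]}{2\theta}.\tag{12}$$
Clearly $\sum_\alpha w_\alpha u_\alpha=1$. Since $\tau\le1$, we also have $u_\alpha\le1/p_\alpha$. With (8) and (9), this proves (11).

Set $y_\alpha=p_\alpha\mathbb EA_\alpha^2/\theta>0$, so that $\mathbb E\tau^2=\theta\sum_\beta w_\beta^2y_\beta$. Stationarity of $A_\alpha^2$ under (7) gives
$$\theta y_\alpha=\mathbb E\tau^2+2\sum_{\beta\ne\alpha}p_\beta w_\beta\,\mathbb E[A_\alpha A_\beta].\tag{13}$$
The numerator in (12) is the right-hand side of (13) plus $p_\alpha w_\alpha\mathbb EA_\alpha^2$. Hence $2u_\alpha=(1+w_\alpha)y_\alpha$.

For $\alpha\neq\beta$, the quantity $(A_\alpha-A_\beta)^2$ becomes $A_\beta^2$ if $J=\alpha$, becomes $A_\alpha^2$ if $J=\beta$, and is otherwise unchanged. Its stationarity gives
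$$2(p_\alpha+p_\beta)\,\mathbb E[A_\alpha A_\beta]=\theta(y_\alpha+y_\beta).\tag{14}$$
Substitution in (13) yields (10). The right-hand side of (10) is a matrix with positive entries applied to $y$, so uniqueness follows from the Perron–Frobenius theorem. ∎

**Remark (Relation to the analysis in [1]).** Theorem 4.1, with (8) and (9), confirms the bound of [1] on mean queue lengths at epochs. Little's law is applied there to those means, which gives
$$D_\alpha\lesssim\widehat D_\alpha(p):=\frac B{p_\alpha}\Big(\sum_\beta\sqrt{\lambda_\beta p_\beta}\Big)^2 .$$
This step is invalid, because Little's law needs time averages, and these weight each tour by its duration as in (12). For two classes, (10) gives
$$\frac{D_1}{D_2}\to\frac{(1+w_1)(w_2+p_2)}{(1+w_2)(w_1+p_1)},$$
which stays bounded away from zero as $p_2\to0$, whereas $\widehat D_1/\widehat D_2=p_2/p_1$.

### 4.3 Achievable Delays

System (10) resembles the equations of discriminatory processor sharing [6]. To invert it, we rewrite it as Zermelo's equations for the strengths of players in a tournament [18] and use the classical variational argument for those equations.

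**Theorem 4.3 (Achievable profiles).** *Let $m\ge2$.*

1. *The heavy-load limits of the delay profiles of complete-tour policies are exactly the points of $\mathcal P(w)$.*
2. *The map $p\mapsto u(p)$ is a bijection from the positive probability vectors onto the relative interior of $\mathcal P(w)$, where all inequalities (5) are strict.*
3. *Every limiting profile satisfies $u_\alpha\ge2^{1-m}$ for all $\alpha$. No larger constant is valid for all $w$.*

*Proof.* Given $u>0$ with $\sum_\alpha w_\alpha u_\alpha=1$, define
$$y_\alpha=\frac{2u_\alpha}{1+w_\alpha},\qquad d_\alpha=w_\alpha\Big(y_\alpha-\sum_\beta w_\beta^2y_\beta\Big),\qquad \nu_{\alpha\beta}=w_\alpha w_\beta(y_\alpha+y_\beta).$$
Then (10) reads
$$d_\alpha=\sum_{\beta\ne\alpha}\nu_{\alpha\beta}\frac{p_\beta}{p_\alpha+p_\beta}.\tag{15}$$
The sum of $\nu_{\alpha\beta}$ over the unordered pairs in $S$ is $\sum_{\alpha\in S}w_\alpha(w_S-w_\alpha)y_\alpha$. Therefore
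$$\sigma(S):=\sum_{\alpha\in S}d_\alpha-\sum_{\substack{\alpha<\beta\\ \alpha,\beta\in S}}\nu_{\alpha\beta}=(1-w_S)\sum_{\alpha\in S}w_\alpha(1+w_\alpha)y_\alpha-w_S\sum_{\beta\notin S}w_\beta^2y_\beta .$$
This is twice the slack in (5), and it vanishes for the set of all classes. If $u=u(p)$, summing (15) over a nonempty proper $S$ gives
$$\sigma(S)=\sum_{\alpha\in S,\ \beta\notin S}\nu_{\alpha\beta}\frac{p_\beta}{p_\alpha+p_\beta}>0.\tag{16}$$

Conversely, let $u\in\mathcal P(w)$ satisfy (5) strictly. The inequalities for singletons imply $u>0$. Writing $p_\alpha\propto e^{-t_\alpha}$, equations (15) say that $t$ is a critical point of
$$\Phi(t)=\sum_{\alpha<\beta}\nu_{\alpha\beta}\log(e^{t_\alpha}+e^{t_\beta})-\sum_\alpha d_\alpha t_\alpha .$$
This function is unchanged by adding a constant to all coordinates, and it is strictly convex on the hyperplane $\sum_\alpha t_\alpha=0$. Sort the coordinates as $t_{(1)}\le\dots\le t_{(m)}$, and let $S_k$ index the first $k$. Bounding each logarithm below by $\max(t_\alpha,t_\beta)$ and summing by parts gives
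$$\Phi(t)\ge\sum_{k=1}^{m-1}(t_{(k+1)}-t_{(k)})\,\sigma(S_k).$$
So $\Phi$ is coercive on the hyperplane and has exactly one critical point there. This proves part 2.

We saw in Section 3 that all limiting profiles lie in $\mathcal P(w)$. Points with strict inequalities exist by (16), so by convexity they are dense in $\mathcal P(w)$. Letting $p$ vary slowly enough with $\varrho$ reaches every boundary point. This proves part 1.

The bound in part 3 follows from Theorem 3.3. For sharpness, take $p_\alpha\propto\eta^\alpha$ and let $u\in\mathcal P(w)$ be a limit point of $u(p)$ as $\eta\to0$. By (16), equality holds in (5) for each $S=\{1,\dots,k\}$. Define $U_k=U_{\{1,\dots,k\}}$ as in Theorem 3.3, with $w_\beta,u_\beta$ in place of $\varrho_\beta,W_\beta$. Put $\bar w_k=w_k+\dots+w_m$ and $\bar w_{m+1}=0$. Then $U_1=u_1$ and $U_m=1$. Subtracting consecutive equalities (4) gives
$$w_k(U_k-U_{k-1})=\bar w_kU_{k-1}-\bar w_{k+1}U_k.$$
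It follows that
$$\frac1{u_1}=\prod_{k=2}^m\Big(1+\frac{w_k}{\bar w_k}\Big).$$
The product tends to $2^{m-1}$ as all the ratios $w_{k+1}/w_k$ tend to zero. ∎

Thus adapting to the queue lengths and merging classes create no new limiting profiles. The next result concerns the size of the delays. One choice of $p$, which does not involve the coefficients $c_\alpha$, is nearly best for all classes at once.

**Theorem 4.4 (Least delays of complete tours).** *In heavy load, complete-tour policies satisfy*
$$D_\alpha\gtrsim\frac{B(\lambda_\alpha+\bar\lambda)}{2^m+2}\qquad\text{for all }\alpha.$$
*The SQ policy with $p_\alpha\propto1/(\lambda_\alpha+\bar\lambda)$ satisfies $D_\alpha\lesssim\frac12m^3B(\lambda_\alpha+\bar\lambda)$ for all $\alpha$.*

*Proof.* The lower bound combines the first two bounds of Theorem 3.4. For the upper bound, write $p_\alpha=\kappa/(\lambda_\alpha+\bar\lambda)$ and $q=\bar\lambda/\kappa$. Then
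$$\sum_\beta\frac{w_\beta}{p_\beta}=2q,\qquad\Big(\sum_\beta\sqrt{\lambda_\beta p_\beta}\Big)^2\le m\sum_\beta\lambda_\beta p_\beta=m\kappa(m-q).$$
Now use (11) and $q(m-q)\le m^2/4$. ∎

## 5 Subdivided Tours and Discussion

### 5.1 The Subdivided SQ Policy

Subdivision is a standard device for a single class [14, 15]. Divide each vehicle's region into $r$ cells of equal area, and treat each pair (class, cell) as a queue. Let $\mathrm{SQ}_r$ be the SQ policy on these $mr$ queues, with queue $(\alpha,k)$ selected with probability $p_\alpha/r$. A vehicle can now turn to an urgent class after touring a small part of another class.

**Theorem 5.1 (Delay with small cells).** *For fixed problem data and fixed $p$,*
$$\lim_{r\to\infty}\ \lim_{\varrho\to1^-}\frac{D_\alpha(\mathrm{SQ}_r)}{\widehat D_\alpha(p)}=\frac\pi4 .$$

*Proof.* Theorems 4.1 and 4.2 use the geometry only through (1), which holds in each cell with $b/\sqrt r$ in place of $b$. They therefore apply with shares $w_\alpha/r$, rates $\lambda_\alpha/r$, and $B/r$ in place of $B$.

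Keep $\theta=(\sum_\alpha w_\alpha/p_\alpha)^{-1}$. In the new chain, $\mathbb E\tau=\theta/r$ and $\mathbb EA_{\alpha,k}=\theta/p_\alpha$. By symmetry, $y_{\alpha,k}=y_\alpha$ does not depend on $k$, and
$$D_\alpha\sim B\Big(\frac1\theta\sum_\beta p_\beta\sqrt{\lambda_\beta}\,\mathbb E\sqrt{A_{\beta,1}}\Big)^2\Big(1+\frac{w_\alpha}r\Big)\frac{y_\alpha}2.\tag{17}$$
The normalization keeps $y$ bounded as $r\to\infty$. By (10), every limit point satisfies
$$y_\alpha=\sum_{\beta=1}^m\frac{w_\beta p_\beta}{p_\alpha+p_\beta}(y_\alpha+y_\beta),\qquad\sum_\alpha w_\alpha y_\alpha=2.$$
The vector $(2\theta/p_\alpha)_\alpha$ solves this system, and by Perron–Frobenius it is the only nonnegative solution. Hence $y_\alpha\to2\theta/p_\alpha$.

The second moments $\mathbb EA_{\alpha,k}^2=\theta y_\alpha/p_\alpha$ are bounded. By (14), the covariances of distinct coordinates tend to zero. Consequently
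$$r\,\mathbb E[\tau\mid A]=\frac1r\sum_{\beta,k}p_\beta w_\beta A_{\beta,k}\to\theta\quad\text{in }L^2.$$
Also, $\mathbb E\tau^2$ and $\mathbb E[\tau\mathbf 1_{J=(\alpha,1)}]$ are $O(r^{-2})$. For $t>0$, stationarity of $e^{-tA_{\alpha,1}}$ under (7) thus gives
$$t\theta\,\mathbb Ee^{-tA_{\alpha,1}}=p_\alpha\big(1-\mathbb Ee^{-tA_{\alpha,1}}\big)+o(1).$$
So $A_{\alpha,1}$ converges in law to an exponential variable of mean $\theta/p_\alpha$. Its mean is constant in $r$, so $\mathbb E\sqrt{A_{\alpha,1}}\to\frac12\sqrt{\pi\theta/p_\alpha}$. Substitution in (17) finishes the proof. ∎

As in [1], take $p=c$ and apply the Cauchy–Schwarz inequality. This gives
$$D^*\lesssim\frac\pi4\,m^2B\sum_\alpha c_\alpha\lambda_\alpha.\tag{18}$$
The lower-bound expression in [1, Theorem 3.1] is at least $\frac B2\sum_\alpha c_\alpha\lambda_\alpha$. As $r\to\infty$, the heavy-load cost of $\mathrm{SQ}_r$ is therefore within a factor $\frac\pi2m^2$ of that expression. The number of cells needed depends on the problem data.

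### 5.2 Unfavorable Conditions for Complete Tours

**Theorem 5.2 (No guarantee depending only on $m$).** *If the mean service times are equal, then complete-tour policies $P$ satisfy*
$$\liminf_{\varrho\to1^-}\frac{D(P)}{D^*}\ge\frac{2\Lambda}{\pi m^2\sum_\alpha c_\alpha\lambda_\alpha}.$$
*For every fixed $m\ge2$ and $n\ge1$, the right-hand side is unbounded over the arrival rates and coefficients.*

*Proof.* Divide the last bound of Theorem 3.4 by (18). Now take $\lambda_1=\dots=\lambda_{m-1}$, $\lambda_m=k\lambda_1$ and $c_\alpha\propto1/\lambda_\alpha$. Then $\sum_\alpha c_\alpha\lambda_\alpha\le m\lambda_1$, so the right-hand side is at least $2(k+1)/(\pi m^3)$. ∎

For $m=2$ and $k=100$, the ratio already exceeds $2m^2=8$, for every choice of $p$. This holds even with one vehicle and identical deterministic service times.

### 5.3 The Merge Policy

The Merge policy of [1] puts all classes in every tour. Theorem 4.2, applied to the merged stream, shows that its delay is asymptotic to $B\Lambda$. When the mean service times are equal, Theorem 3.4 shows that no complete-tour policy improves on this by more than a factor two in heavy load, for any class.

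That factor is available without priorities: as the number of subregions grows, the heavy-load bounds for the single-class policies of [14, 15] tend to $B\Lambda/2$. For general service times and fixed $m$, Theorem 4.4 shows that the best gain over Merge for class $\alpha$ has order $\Lambda/(\lambda_\alpha+\bar\lambda)$. It is large only if the most frequent class carries a small share of the load.

## 6 Conclusions

With one vehicle per equal-area region, completing tours restricts the heavy-load delay profile to a polytope that depends only on the load shares. The SQ policy sweeps out its interior, and the benefit of priority is limited by the sharp factor $2^{m-1}$. Finishing tours can cost an arbitrarily large factor over the optimum, and subdivision restores the intended delay bound. We have not found the exact optimal cost among complete-tour policies. Our lower bounds also do not cover fleets that share territory or dedicate vehicles to classes, or tours that pick up additional demands along the way.

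## References

[1] M. Pavone, S. L. Smith, F. Bullo, and E. Frazzoli, "Dynamic multi-vehicle routing with multiple classes of demands," arXiv:0903.2695, 2009.

[2] S. L. Smith, M. Pavone, F. Bullo, and E. Frazzoli, "Dynamic vehicle routing with priority classes of stochastic demands," *SIAM J. Control Optim.*, vol. 48, 2010.

[3] S. L. Smith, M. Pavone, F. Bullo, and E. Frazzoli, "Dynamic vehicle routing with heterogeneous demands," *Proc. IEEE CDC*, 2008.

[4] E. G. Coffman, Jr. and I. Mitrani, "A characterization of waiting time performance realizable by single-server queues," *Oper. Res.*, vol. 28, 1980.

[5] I. Mitrani and J. H. Hine, "Complete parameterized families of job scheduling strategies," *Acta Inform.*, vol. 8, 1977.

[6] G. Fayolle, I. Mitrani, and R. Iasnogorodski, "Sharing a processor among many job classes," *J. ACM*, vol. 27, 1980.

[7] O. J. Boxma and W. P. Groenendijk, "Pseudo-conservation laws in cyclic-service systems," *J. Appl. Probab.*, vol. 24, 1987.

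[8] D. Bertsimas and J. Niño-Mora, "Optimization of multiclass queueing networks with changeover times via the achievable region approach: Part I, the single-station case," *Math. Oper. Res.*, vol. 24, 1999.

[9] L. Kleinrock and H. Levy, "The analysis of random polling systems," *Oper. Res.*, vol. 36, 1988.

[10] T. Y. S. Lee, "A closed form solution for the asymmetric random polling system with correlated Lévy input process," *Math. Oper. Res.*, vol. 22, 1997.

[11] E. G. Coffman, Jr., A. A. Puhalskii, and M. I. Reiman, "Polling systems with zero switchover times: A heavy-traffic averaging principle," *Ann. Appl. Probab.*, vol. 5, 1995.

[12] J. L. Dorsman, O. J. Boxma, and R. D. van der Mei, "On two-queue Markovian polling systems with exhaustive service," *Queueing Syst.*, vol. 78, 2014.

[13] D. J. Bertsimas and G. J. van Ryzin, "A stochastic and dynamic vehicle routing problem in the Euclidean plane," *Oper. Res.*, vol. 39, 1991.

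[14] D. J. Bertsimas and G. J. van Ryzin, "Stochastic and dynamic vehicle routing with general demand and interarrival time distributions," *Adv. Appl. Probab.*, vol. 25, 1993.

[15] M. Pavone, E. Frazzoli, and F. Bullo, "Distributed and adaptive algorithms for vehicle routing in a stochastic and dynamic environment," arXiv:0903.3624, 2009.

[16] J. M. Steele, "Probabilistic and worst case analyses of classical problems of combinatorial optimization in Euclidean space," *Math. Oper. Res.*, vol. 15, 1990.

[17] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed., Springer, 2003.

[18] E. Zermelo, "Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung," *Math. Z.*, vol. 29, 1929.

[19] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.

## Appendix

*Proof of Theorem 4.1.* Let $\varepsilon=1-\varrho$ be small. Put
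$$X_\alpha=\bar s_\alpha N_\alpha,\qquad Z=\sum_\alpha X_\alpha,\qquad x=\varepsilon^2X,\qquad z=\varepsilon^2Z.$$
The locations of outstanding demands have not been used, so they are independent and uniform. Hence $X$ and the vehicle's position form a Markov chain at the epochs. Primes denote the next epoch, $\Delta=Z'-Z$, and $\mathbb E_0$ is expectation given the current state. Constants do not depend on $\varepsilon$.

Suppose that $Z>0$ and class $j$ is selected. Let $\ell_j$ be the mean travel time. The length $T$ of the iteration has mean $X_j+\ell_j$ and variance $O(X_j)$. Given $T$, the numbers of arrivals are Poisson with means $\lambda_\alpha T$. Thus each $X'_\alpha$ has variance $O(X_j)$ given $j$, and
$$\mathbb E_0\Delta=\sum_jp_j(\varrho\ell_j-\varepsilon X_j).$$
If $Z=0$, then $\Delta$ is one of the numbers $\bar s_\alpha$. By (1), there are $a,C>0$ such that, in every state,
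$$a\sqrt{Z+1}-\varepsilon Z\le\mathbb E_0\Delta\le C\sqrt{Z+1}-a\varepsilon Z,\tag{19}$$
$$\mathbb E_0\Delta^2+\mathbb E_0\|X'-F_JX\|^2\le C(Z+1+\varepsilon^2Z^2).\tag{20}$$
The limit in (1) also gives, uniformly in the state as $\varepsilon\to0$,
$$\varepsilon\,\mathbb E_0\Delta=\psi(x)+o(1)(1+\sqrt z),\qquad\psi(x):=\sum_jp_j\Big(b\sqrt{x_j/\bar s_j}-x_j\Big).\tag{21}$$

We first bound the stationary moments, then identify the possible limits, and finally exclude a limit at zero.

*Moment bounds.* By (19), (20) and Young's inequality, for small $\varepsilon$,
$$\mathbb E_0(Z')^2-Z^2\le-\tfrac12a\varepsilon Z^2+C'\varepsilon^{-3}.$$
Consider the state in which the vehicle is at the median and a single demand, of class 1, is outstanding. From any set on which $Z$ is bounded, this state is reached within $m+1$ iterations with probability bounded below. Indeed, the classes can be emptied in turn with no arrivals, after which the vehicle can reach the median before the next arrival.

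The Foster–Lyapunov criterion [19, Chapters 11 and 14] now shows that the chain is positive Harris recurrent, with this state as a regeneration point, and that $\mathbb EZ^2=O(\varepsilon^{-4})$ in steady state. The stationary mean of either side of (20) is then $O(\varepsilon^{-2})$.

By (19), there is a constant $M$ such that $\mathbb E_0\Delta\le-a\varepsilon Z/2$ whenever $z\ge M$. The function $f(Z)=(Z-M\varepsilon^{-2})_+^2$ satisfies $f(Z+\Delta)\le f(Z)+f'(Z)\Delta+\Delta^2$. Stationarity gives $a\varepsilon\,\mathbb Ef(Z)\le\mathbb E\Delta^2$, so
$$\mathbb E(z-M)_+^2=O(\varepsilon).$$
The laws of $x$ are therefore tight as $\varepsilon\to0$. Let $\mu$ be a subsequential limit. Along the subsequence, the means of continuous functions of at most quadratic growth converge.

*Identification of the limit.* By (20), $\mathbb E\|x'-F_Jx\|^2=O(\varepsilon^2)$. Hence $\mu$ is invariant under $x\mapsto F_Jx$. These maps preserve $z$. By the convergence established in Section 4.1, $\mu$ is the law of $zY$, where $Y=(w_\alpha A_\alpha)_\alpha$ is independent of $z$. For fixed $z$,
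$$\mathbb E\psi(zY)=\theta\sqrt z\,(\sqrt{z^*}-\sqrt z),\qquad \sqrt{z^*}:=\frac b\theta\sum_jp_j\sqrt{w_j/\bar s_j}\;\mathbb E\sqrt{A_j}>0.$$
Since $w_j/\bar s_j=\lambda_j/\varrho$, we have $z^*=\lim\varepsilon^2B\Gamma^2$.

Let $g$ be smooth with bounded first and second derivatives. Stationarity of $g(z)$ and Taylor's formula give
$$0=\mathbb E[g'(z)\,\varepsilon\Delta]+O(\varepsilon^3\,\mathbb E\Delta^2).$$
By (21), in the limit $\mathbb E_\mu[g'(z)\sqrt z(\sqrt{z^*}-\sqrt z)]=0$. As $g$ is arbitrary, $z\in\{0,z^*\}$ almost surely under $\mu$.

*No mass at zero.* For $t\ge-1$ we have $\sqrt{1+t}\ge1+t/2-t^2/2$. Hence, for any $Z_0\ge1$,
$$\mathbb E_0\sqrt{Z'+Z_0}-\sqrt{Z+Z_0}\ \ge\ Q:=\frac{\mathbb E_0\Delta}{2(Z+Z_0)^{1/2}}-\frac{\mathbb E_0\Delta^2}{2(Z+Z_0)^{3/2}} ,$$
and stationarity implies $\mathbb EQ\le0$. Fix $0<\delta<\min\{1,a^2/4,z^*\}$. On $\{z\le\delta\}$, inequalities (19) and (20) give $\mathbb E_0\Delta\ge\frac a2\sqrt{Z+1}$ and $\mathbb E_0\Delta^2\le2C(Z+1)$. For a large fixed $Z_0$, it follows that on this set
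$$Q\ge\sqrt{\frac{Z+1}{Z+Z_0}}\Big(\frac a4-\frac C{\sqrt{Z_0}}\Big)\ge\frac a{8\sqrt{Z_0}}.$$
On $\{z>\delta\}$, (20) and (21) give
$$Q=\frac{\psi(x)}{2\sqrt z}+o(1)(1+\sqrt z).$$
Since $\mu$ has no mass at $z=\delta$ and $\mathbb E\psi(z^*Y)=0$, we obtain $\mathbb E[Q\mathbf 1_{z>\delta}]\to0$. Then $\mathbb EQ\le0$ forces $\mu(z=0)=0$.

Every subsequential limit is therefore the law of $z^*Y$, and the second moments converge. Since $x_\alpha=\varepsilon^2\bar s_\alpha N_\alpha$ and $z^*=\lim\varepsilon^2B\Gamma^2$, this is the assertion of the theorem. ∎
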